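# Rumor Blocking before the Rumor Starts: The Worth of Cascade Priority in Peer-to-Peer Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer-to-peer independent cascade (PIC) model, users contact their neighbors one at a time in random order, and the rumor wins every tie. We ask how much this priority is worth when $k$ positive seeds are placed first and cannot be converted by the rumor. Suppose that the rumor's source is drawn from a known distribution. We show that a rule which seeds only random suspects and their random neighbors holds the expected rumor share to $4/(ek)\approx1.472/k$ on every network. Against $k$ independent sources, such a rule holds it to $16/27+o(1)$ as $k\to\infty$. Both constants are optimal among rules confined to a bounded neighborhood of the suspects. For one source and large $k$, even full knowledge of the network cannot guarantee less than $1.46/k$. If $k$ selfish agents with one seed each compete before the rumor appears, every Nash equilibrium holds any fixed source to $2/(k+1)$, and this is tight. If users broadcast, follow a prescribed order, or skip active neighbors, then one source can take almost the whole network against any $k$ seeds.

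## I. Introduction

Corrections spread through the same channels as the rumors they answer, and a user tends to keep whichever message arrives first. Most work on rumor blocking therefore chooses positive seeds after the rumor's seeds have been located. In private communication, locating them may be impossible. A health agency can still brief a few users in advance, if it has some idea of where a rumor is likely to start. Is there a guarantee for such preparation that holds on every network?

If the rumor loses ties, there is a short answer. Draw the $k$ seeds from the distribution of the source. The source is then one of $k+1$ exchangeable nodes, so it reaches a given user strictly first with probability at most $1/(k+1)$. However, rumor blocking models often give the rumor the highest priority, and then the argument fails. Under broadcast diffusion the conclusion fails too, since one source can tie with all the seeds at almost every user.

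Tong, Wu and Du [1] introduced the PIC model, in which an active user makes one call per time step, in uniformly random order, without knowing who is already active. They also gave the rumor the highest priority. In this paper we study the question of *how large a share of a PIC network this priority can secure against seeds placed in advance*. We find that it costs the defender only a small constant factor, on every directed graph and for all propagation probabilities. The reason is that a node can produce a tie only about as often as one of its random neighbors arrives strictly earlier.

**Contribution.** Throughout, a rumor source that falls on a positive seed is void.

- For one source drawn from a known distribution, a simple sampling rule guarantees an expected rumor share of at most $4/(ek)$. For $\ell$ independent sources we give an explicit bound in terms of $\ell/k$, valid as $k,\ell\to\infty$. It equals $16/27$ when $\ell=k$.
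- These bounds are asymptotically optimal among local rules. For one source and large $k$, a fully informed defender can improve the worst case by less than one percent.
- For the rumor-oblivious game of [1], played with one seed per agent before the rumor appears, we prove the tight bound $2/(k+1)$ at equilibrium. We also show that each step of head start at most doubles the share of the best single source.
- No nontrivial guarantee survives if calls are simultaneous, are made in a prescribed order, or skip active users.

**Organization.** Sec. II reviews earlier work and Sec. III gives the model. Sec. IV analyzes the seeding rule and Sec. V treats the game. Sec. VI discusses other activation orders, and Sec. VII concludes. The longer proofs are in Appendix A.

## II. Related Work

Budak *et al.* [2], He *et al.* [3] and Tong *et al.* [4] design approximation algorithms for blocking a rumor with known seeds. Tsai *et al.* [5] compute mixed strategies for a zero-sum blocking game on a given network. Karmakar [6] bounds the effect of the tie rule for broadcast cascades on subcritical block models. We know of no earlier absolute bound, valid on all networks, for a rumor that wins ties.

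Bharathi *et al.* [7] and Tong *et al.* [1] prove that equilibria of seeding games are within a factor of 2 of optimal. In [1] the rumor is present during play, so our equilibrium bound concerns a different timing. Goyal *et al.* [8] study how equilibria amplify unequal budgets, using deviations that imitate the opponent. We use such deviations too.

The closest results concern the case in which the challenger must be strictly better. For one-round Voronoi games, see Banik *et al.* [9]. For elections, Cheng *et al.* [10] and Jiang *et al.* [11] obtain a lottery over $k$-sets against which no candidate wins more than a $1/(k+1)$ fraction of the voters. The exchangeability argument of Sec. I, and its combination with the minimax theorem, come from that work. Deterministic sets achieving $O(1/k)$ are given in [11]–[14]. None of these results controls ties.

Three further ideas are borrowed. Selecting a random neighbor of a random node is the acquaintance immunization of Cohen *et al.* [15]. Exploring backward from a target is the reverse sampling of Borgs *et al.* [16], which we modify. Our Lemma 1 is an analogue, for calls without repetition, of the time reversal between push and pull gossip [17].

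## III. Model

### A. Influence Diffusion

A PIC network is a directed graph $G=(V,E)$ with $n$ nodes, no loops, and a probability $p_e$ on each edge. Node $u$ has out-neighbor set $N_u$ and out-degree $d_u$. Once active, $u$ calls its out-neighbors one per step in uniformly random order. A call along $e$ succeeds with probability $p_e$. A node joins the first cascade that calls it successfully, and ties go to the higher priority. The rumor has the highest priority.

**Definition 1 (Realization).** In a realization $g$, each edge $e$ is *live* with probability $p_e$, and each node $u$ has a uniformly random order $\pi_u:N_u\to\{1,\dots,d_u\}$. All these choices are independent. A live edge $(u,w)$ has length $\pi_u(w)$, and the other edges are deleted. We write $\mathrm{dis}$ for the resulting directed distance.

By [1, Theorem 1 and Appendix A-B], the diffusion can be run on a random realization. The cascade of highest priority then takes $v$ exactly when its distance to $v$ is finite and no larger than that of any other cascade.

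### B. Seeding in Advance

**Definition 2 (Rumor Share).** For a positive seed set $S$ and a set $R$ of rumor sources, let
$$
f(R\mid S)=\frac1n\sum_{v\in V}\Pr\big[\mathrm{dis}(R\setminus S,v)\le \mathrm{dis}(S,v),\ \mathrm{dis}(R\setminus S,v)<\infty\big].
$$

The social utility of [1] is $n(1-f)$. The share is nondecreasing in $R$ and nonincreasing in $S$. We write $f(r\mid S)$ when $R=\{r\}$.

Definition 2 departs from [1] in one respect: a source in $S$ is void, because the seeds were placed first. Some such condition is necessary, as a rumor at the center of a star shows.

Unless stated otherwise, the sources are drawn independently from a distribution $\mu$ on $V$ that the defender knows. We call the nodes in its support *suspects*.

## IV. Seeding against an Unknown Source

### A. The Seeding Rule

**Algorithm 1 (Mixed Seeding with parameter $a$).** Repeat the following $k$ times independently.

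1. Draw $z$ from $\mu$.
2. With probability $a$, add $z$ to $S$.
3. Otherwise, add a uniformly random out-neighbor of $z$, if there is one.

In examples, a *hub of size $N$* is a node with edges to $N$ private sinks, called its leaves. All probabilities in examples equal 1.

**Example 1.** Both kinds of seed are needed. If many equally likely suspects each have a single edge to one large hub, then for $a=1$ the rumor almost always ties at the hub and takes nearly everything. If instead every suspect has edges to all of a large set of sinks, then for $a=0$ the seeds save only themselves.

For $\rho>0$, define
$$
\Psi(\rho)=\frac{4\rho}{1+2\rho}\left(\frac{1+\rho}{1+2\rho}\right)^{1+1/\rho},\qquad
a(\rho)=\rho\,\frac{\ln\big(1+\frac1{1+2\rho}\big)}{\ln\big(1+\frac{\rho}{1+\rho}\big)} .
$$
Then $\Psi(1)=16/27$. As $\rho\to0$, we have $\Psi(\rho)/\rho\to4/e$ and $a(\rho)\to\ln2$.

**Theorem 1.** *For every PIC network and every $\mu$, Algorithm 1 has the following guarantees.*

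*(a) With one source and $a=\ln 2$, we have $\mathbb E f\le 4/(ek)$ for every $k\geq 1$.*

*(b) With $\ell$ independent sources and $a=a(\ell/k)$, we have $\mathbb E f\le(1+o(1))\,\Psi(\ell/k)$. The $o(1)$ tends to zero as $\min(k,\ell)\to\infty$, uniformly in the network and in $\mu$.*

If the rumor also takes shared seeds, as in [1], the bounds increase by at most $\ell k\max_z\mu(z)$. This quantity bounds the probability that some source is seeded.

**The Proof of Theorem 1.** The proof rests on three lemmas. The first concerns the order of a single node.

**Lemma 1.** *Let $\pi$ be a uniformly random order of $d$ items. Let $W$ be a subset of the items, with fixed values $x_w\in\{0,1,\dots,\infty\}$. Put $D=\min_{w\in W}(\pi(w)+x_w)$. For every integer $T\geq 0$,*
$$
\Pr[D=T]\le\frac1d\sum_{w\in W}\Pr[x_w<\min(T,D)] .
$$

*Proof.* Let $\pi'$ arise from $\pi$ by moving the first item to the end. Then $\pi'$ is uniform. Suppose that $D(\pi)\le T\le D(\pi')$. An item $w$ attaining $D(\pi)$ must be first in $\pi$, since otherwise $D(\pi')\le T-1$. So $w$ is last in $\pi'$, and $x_w<T$. It follows that
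$$
\Pr[D\le T]\le\Pr[D<T]+\frac1d\sum_{w\in W:\,x_w<T}\Pr[D\ge T\mid\pi(w)=d].
$$
Fix $w\in W$ with $x_w<T$, and let $\pi^w$ arise from $\pi$ by moving $w$ to the end. It is uniform among the orders ending in $w$. If $D(\pi^w)\ge T$, then every other $u\in W$ satisfies
$$\pi(u)+x_u\ge\pi^w(u)+x_u\ge T>x_w .$$
Also $\pi(w)+x_w>x_w$, so $D(\pi)>x_w$. Thus the conditional probability above is at most $\Pr[x_w<D]$. ∎

The second lemma is the main step. It treats Poisson numbers of seeds and sources.

**Lemma 2.** *Let $\alpha\ge\beta\ge0$ and $\alpha,\lambda>0$. Independently, seed $\mathrm{Poisson}(\alpha)$ draws from $\mu$, seed a random out-neighbor of each of $\mathrm{Poisson}(\beta)$ further draws, and place $\mathrm{Poisson}(\lambda)$ sources drawn from $\mu$. Then*
$$
\mathbb E f\le\Phi(\alpha,\beta,\lambda):=\sup_{H>0}\frac{e^{-\beta H}(1-e^{-\lambda H})}{1-e^{-(\alpha+\lambda)H}} .
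$$

*Proof.* See Appendix A-A. ∎

**Lemma 3.** *For $a=a(\rho)$, we have $1/2\le a\le1$ and $\Phi(a,1-a,\rho)=\Psi(\rho)$.*

*Proof.* See Appendix A-B. ∎

Theorem 1 follows by passing from Poisson numbers to fixed ones, which is done in Appendix A-C.

### B. Lower Bounds

**Definition 3 (Local Rule).** A rule is *$L$-local* if it sees only $\mu$ and the subnetwork induced by the nodes within $L$ hops of the suspects, and it chooses at most $k$ of those nodes. It may be randomized.

Algorithm 1 is 1-local. No fixed radius gives a better constant.

**Theorem 2.** *Fix positive integers $L,k,\ell$, an integer $m\ge2$, and $\varepsilon>0$. Put $\theta=1-1/m$. For every $L$-local rule there are a network and a $\mu$ on which $\ell$ independent sources obtain*
$$\mathbb Ef\ge4\theta^{k+\ell}(1-\theta^\ell)-\varepsilon .$$
*In particular, the worst-case share is at least $4/(e(k+2))$ for $\ell=1$. It is at least $\Psi(\rho)-o(1)$ when $k\to\infty$ and $\ell/k\to\rho\in(0,\infty)$.*

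*Proof.* See Appendix A-D. ∎

A defender who knows the entire network gains little in the worst case.

**Theorem 3.** *For all sufficiently large $k$, there are a PIC network and a $\mu$ such that every set $S$ of at most $k$ nodes satisfies $\mathbb E_{r\sim\mu}f(r\mid S)\ge1.46/k$.*

*Proof.* See Appendix A-E. ∎

## V. A Game-Theoretical Analysis

We now consider a single source and drop the assumption that its distribution is known.

### A. Some Notations

Suppose that the seeds are immune from the outset but start calling $\tau\ge0$ steps after the rumor. Let $\mathrm{dis}_S$ be the distance after all edges into $S$ are deleted. Delaying a seed amounts to placing it at the end of a path of $\tau$ edges. Hence the share of a source $r\notin S$ is
$$
f_\tau(r\mid S)=\frac1n\sum_v\Pr\big[\mathrm{dis}_S(r,v)\le\mathrm{dis}_S(S,v)+\tau,\ \mathrm{dis}_S(r,v)<\infty\big].
$$
We set $f_\tau(r\mid S)=0$ for $r\in S$. Then $f_0=f$, and the same formula with $\tau=-1$ gives the share that $r$ reaches strictly first. For a random set $S$, write
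$$M_\tau=\max_r\mathbb E f_\tau(r\mid S).$$

### B. The Value of One Step

**Theorem 4.** *For every PIC network, every random $S$ independent of the realization, and every $\tau\ge0$, we have $M_\tau\le2M_{\tau-1}$.*

*Proof.* It suffices to show, for fixed $S$ and $r\notin S$, that
$$
f_\tau(r\mid S)\le f_{\tau-1}(r\mid S)+\frac1{d_r}\sum_{w\in N_r}f_{\tau-1}(w\mid S),\tag{1}
$$
where the last term is absent if $d_r=0$. The node $v=r$ is already counted by $f_{\tau-1}(r\mid S)$. So fix $v\ne r$, delete the edges into $S$, and condition on everything except $\pi_r$.

Let $W$ be the set of heads of the remaining live edges out of $r$. Let $x_w$ be the distance from $w$ to $v$ avoiding $r$. Let $T$ be $\tau$ plus the distance from $S$ to $v$ avoiding $r$. With $D$ as in Lemma 1,
$$
\mathrm{dis}_S(r,v)=D,\qquad \mathrm{dis}_S(S,v)+\tau=\min\big(T,\ \tau+\mathrm{dis}_S(S,r)+D\big).
$$
Since $\mathrm{dis}_S(S,r)\ge1$, node $v$ is counted by $f_\tau(r\mid S)$ but not by $f_{\tau-1}(r\mid S)$ exactly when $D=T<\infty$.

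If $w\in W$ and $x_w<\min(T,D)$, then $\mathrm{dis}_S(w,v)\le x_w<\mathrm{dis}_S(S,v)+\tau$. In that case $v$ is counted by $f_{\tau-1}(w\mid S)$. Lemma 1 now gives (1). ∎

For the next result, let $c$ be a constant with the following property: every election with strict rankings has a set $S$ of at most $k$ candidates such that no candidate is preferred to all of $S$ by more than a $c/k$ fraction of the voters. One may take $c=9.8217$ [12, Theorem 2]. The value $c=4.911$ is stated in [14, Theorem 4], with a proof sketch based on [13].

**Corollary 1.** *Every PIC network has the following, for all nodes $r$ and all $\tau\ge0$ simultaneously.*

*(a) A random set $S$ of at most $k$ nodes with $\mathbb Ef_\tau(r\mid S)\le2^\tau\cdot4/(ek)$.*

*(b) A fixed set $S$ of at most $k$ nodes with $f_\tau(r\mid S)\le2^{\tau+1}c/k$.*

*Proof.* Theorem 1(a) and the minimax theorem give a random set with $M_0\le4/(ek)$.

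For (b), take the pairs $(v,g)$ as voters, with weights $\Pr[g]/n$. Each voter ranks the nodes by their distance to $v$ in $g$, breaking ties arbitrarily. Real weights reduce to ordinary elections by rational approximation, since there are finitely many sets. We obtain a set with $M_{-1}\le c/k$.

In both cases, apply Theorem 4. ∎

In part (b), the rumor may choose its source after seeing the seeds.

### C. The Nash Equilibrium

Consider the rumor-oblivious game of [1], played before any rumor exists. Each of $k$ agents chooses one node of $V$. Their cascades have distinct priorities, which are the same at all users. An agent's utility is the expected number of nodes that its cascade takes. Afterwards, the chosen nodes serve as the seed set $S$ against a rumor.

**Theorem 5.** *At every pure or mixed Nash equilibrium, every fixed node $r$ satisfies*
$$\mathbb Ef(r\mid S)\le\frac2{k+1}.$$
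*For every $k$, the bound is approached by pure equilibria of suitable networks.*

*Proof.* An agent who moves to $r$ takes every node that $r$ reaches strictly before $S$. By Theorem 4, each equilibrium utility is therefore at least $nM_{-1}\ge nM_0/2$. The agent of highest priority would also win all ties, so its utility is at least $nM_0$. The utilities sum to at most $n$, which gives
$$M_0+(k-1)M_0/2\le1 .$$
Tightness is proved in Appendix A-F. ∎

## VI. Discussions on Activation Order

The guarantees above use the way in which users call their neighbors. Say that a model is *indefensible* if, for every $k$ and $\varepsilon>0$, there are a network and a $\mu$ on which one source takes an expected share of at least $1-\varepsilon$ against every set of $k$ seeds.

**Fact 1.** *The broadcast independent cascade model is indefensible. So is the PIC model when the activation orders are prescribed as part of the network.*

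*Proof.* Join each of $M$ equally likely suspects to each of $m$ hubs of size $N$. In the second model, give all suspects the same order. All active suspects then call any given hub at the same step. An unseeded source therefore takes every unseeded hub and its unseeded leaves. Choose $M$ and $m$ much larger than $k$, and then $N$ large. ∎

In the *skipping* variant, an active node calls a uniformly random one of its currently inactive out-neighbors. It was observed in [1, Fact 3] that this variant is not monotone. Its calls are still sequential and random, but skipping allows them to synchronize.

**Fact 2.** *The skipping variant is indefensible, even when all probabilities equal 1.*

*Proof.* See Appendix A-G. ∎

## VII. Conclusion and Future Work

Against seeds placed in advance, a single source that wins all ties obtains a worst-case share between $1.46/k$ and $4/(ek)$ in the PIC model, for large $k$. The upper bound needs only samples of suspects and their neighbors, and its constant is exact for local rules. Agents who compete before the rumor appears guarantee $2/(k+1)$ without coordination.

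We have not determined the exact constant for a fully informed defender. It also remains open to find the best constant for a fixed seed set, and to decide whether the constants improve on undirected networks.

## Appendix A: Proofs

### A. Proof of Lemma 2

Write $\mu_z=\mu(z)$. Give each node $z$ an independent state $\omega_z$ with the following independent parts:

- its order $\pi_z$ and the status of its out-edges;
- $\mathrm{Poisson}(\alpha\mu_z)$ *direct seeds*;
- $\mathrm{Poisson}(\lambda\mu_z)$ *sources*;
- $\mathrm{Poisson}(\beta\mu_z/d_z)$ *marks* on each out-edge, whether live or not.

Let $S$ consist of the nodes with a direct seed and the heads of marked edges. By Poisson splitting, this is the experiment in the lemma. Fix $v$. We show that the rumor takes $v$ with probability at most $\Phi=\Phi(\alpha,\beta,\lambda)$.

**Step 1: An exploration.** Node $v$ *enters* in round 0. Let $B_t$ be the set of nodes that have entered by round $t$, and let $x_w$ be the round in which $w$ entered. In round $t\ge1$, a node $z\notin B_{t-1}$ is *barred* if it has a marked edge into $B_{t-1}$. It enters if it is not barred and has a live edge $(z,w)$ with $w\in B_{t-1}$ and $\pi_z(w)+x_w=t$. A barred node stays barred in all later rounds.

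The exploration *halts* in the first round in which a node with a direct seed or a source enters. That round is *winning* if no node is barred in it and some entering node has a source but no direct seed.

Suppose that the rumor takes $v$, and put $t=\mathrm{dis}(R\setminus S,v)$. No node of $S$ is within distance $t-1$ of $v$. Hence no source and no head of a marked edge is within that distance either. By induction on $s\le t$, no node is barred in round $s$, and $B_s=\{z:\mathrm{dis}(z,v)\le s\}$. So round $t$ is winning.

The exploration halts at most once. It therefore suffices to prove, for every $t$ and every history $\mathcal H=(B_0,\dots,B_{t-1})$ without a halt, that
$$
\Pr[\text{round $t$ is winning}\mid\mathcal H]\le\Phi\cdot\Pr[\text{halt in round }t\mid\mathcal H].\tag{2}
$$
For $t=0$, the two probabilities are $e^{-\alpha\mu_v}(1-e^{-\lambda\mu_v})$ and $1-e^{-(\alpha+\lambda)\mu_v}$. Then (2) follows from $\alpha\ge\beta$. Assume from now on that $t\ge1$.

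**Step 2: Entering versus being barred.** Whether $z$ enters in a round depends only on $\omega_z$ and the earlier sets. Thus $\mathcal H$ is an intersection of events $E_z$, each depending only on $\omega_z$, and the states remain independent given $\mathcal H$. For $z\notin B_{t-1}$, the event $E_z$ says that $z$ has not entered. It does not involve the direct seeds or sources at $z$.

For such a node $z$, let $j_z$ and $b_z$ be the conditional probabilities that it enters in round $t$ and that it is barred in round $t$, respectively. We claim that
$$
b_z\ge\beta\mu_zj_z .\tag{3}
$$
This is trivial if $d_z=0$. Otherwise, set $x_w=\infty$ for $w\notin B_{t-1}$, and let $D$ be the minimum of $\pi_z(w)+x_w$ over the live edges $(z,w)$. For $s\le t$, node $z$ enters in round $s$ exactly when $D=s$ and no marked edge $(z,w)$ has $x_w<s$. Put
$$
\kappa=\frac{\beta\mu_z}{d_z},\quad A=|N_z\cap B_{t-1}|,\quad A'=|\{w\in N_z:x_w<\min(t,D)\}|\le A .
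$$
Computing with the unconditioned law of $\omega_z$ gives
$$j_z\Pr[E_z]=e^{-\kappa A}\Pr[D=t].$$
If one of the $A'$ edges is marked, then $z$ does not enter before round $t$ and is barred in round $t$. Therefore
$$
b_z\Pr[E_z]\ge\mathbb E[1-e^{-\kappa A'}]\ge\kappa e^{-\kappa A}\,\mathbb E A'\ge\beta\mu_ze^{-\kappa A}\Pr[D=t].
$$
The second inequality uses $1-e^{-y}\ge ye^{-y}$. The third is Lemma 1, applied given the set of live edges. This proves (3).

**Step 3: Combining the nodes.** Put $\eta=\alpha+\lambda$, and for $z\notin B_{t-1}$ let
$$
\sigma_z=j_z(1-e^{-\eta\mu_z}),\qquad\gamma_z=j_ze^{-\alpha\mu_z}(1-e^{-\lambda\mu_z}).
$$
By conditional independence,
$$
\Pr[\text{halt}\mid\mathcal H]=1-\prod_z(1-\sigma_z),\qquad
\Pr[\text{win}\mid\mathcal H]=\prod_z(1-b_z)-\prod_z(1-b_z-\gamma_z).
$$
Define $h_z$ by $1-\sigma_z=e^{-\eta h_z}$, and put $H=\sum_zh_z$. The halting probability is then $1-e^{-\eta H}$.

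By convexity, $1-\sigma_z\ge e^{-\eta\mu_zj_z}$, so $h_z\le\mu_zj_z\le\mu_z$. Together with (3), this gives
$$1-b_z\le e^{-\beta h_z}.\tag{4}$$
The function $\varphi(y)=(e^{\lambda y}-1)/(e^{\eta y}-1)$ is decreasing for $y>0$, because $\lambda<\eta$. If $h_z>0$, then
$$
\gamma_z=\sigma_z\varphi(\mu_z)\le\sigma_z\varphi(h_z)=e^{-\alpha h_z}(1-e^{-\lambda h_z})\le e^{-\beta h_z}(1-e^{-\lambda h_z}).\tag{5}
$$
If $h_z=0$, then $\gamma_z=0$ and the final bound in (5) also holds.

On the region $u_z\ge\gamma_z\ge0$, the expression $\prod u_z-\prod(u_z-\gamma_z)$ is nondecreasing in every variable. Raise each $u_z=1-b_z$ to its bound (4), and then each $\gamma_z$ to its bound (5). We obtain
$$
\Pr[\text{win}\mid\mathcal H]\le e^{-\beta H}(1-e^{-\lambda H})\le\Phi\cdot(1-e^{-\eta H}),
$$
which is (2). ∎

### B. Proof of Lemma 3

The bounds $1/2\le a\le1$ follow by applying $y/(1+y)\le\ln(1+y)\le y$ to both logarithms in $a(\rho)$.

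Put $\eta=a+\rho$. The logarithm of the ratio defining $\Phi(a,1-a,\rho)$ has first derivative
$$
-(1-a)+\frac{\rho}{e^{\rho H}-1}-\frac{\eta}{e^{\eta H}-1}
$$
and second derivative
$$
\left(\frac{\eta/2}{\sinh(\eta H/2)}\right)^2-\left(\frac{\rho/2}{\sinh(\rho H/2)}\right)^2\le0 .
$$
Define $H_0$ by $e^{\rho H_0}=(1+2\rho)/(1+\rho)$. The definition of $a(\rho)$ gives $e^{\eta H_0}=2$. So the first derivative at $H_0$ is $-(1-a)+(1+\rho)-\eta=0$. The maximum is therefore attained at $H_0$, where the ratio equals
$$
4e^{-(1+\rho)H_0}(1-e^{-\rho H_0})=\Psi(\rho).\tag{6}
$$
∎

### C. Proof of Theorem 1

*(a)* Fix a realization, a node $v$, and a source $r$ at finite distance $t$ from $v$. The rumor takes $v$ exactly when $S$ avoids $\{r\}\cup\{z:\mathrm{dis}(z,v)<t\}$. If one iteration of Algorithm 1 hits this set with probability $y$, then $k$ iterations avoid it with probability $(1-y)^k\le e^{-ky}$. The right side is the corresponding probability for $\mathrm{Poisson}(k)$ iterations. So it suffices to bound the share $q$ of one source against $\mathrm{Poisson}(k)$ iterations.

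Apply Lemma 2 with $\alpha=k\ln2$ and $\beta=k(1-\ln2)$. There is exactly one source with probability $\lambda e^{-\lambda}$, so
$$
\lambda e^{-\lambda}q\le\Phi(\alpha,\beta,\lambda)\le\frac\lambda k\sup_{H>0}\frac{He^{-(1-\ln2)H}}{1-2^{-H}} .
$$
For each fixed $H$, divide the inequality given by Lemma 3 by $\rho$ and let $\rho\to0$. This shows that the supremum is at most $4/e$. Now let $\lambda\to0$.

*(b)* Put $\rho=\ell/k$, $a=a(\rho)$ and $\delta=\min(k,\ell)^{-1/3}$. Let $K$ and $K'$ be independent Poisson variables with means $(1-\delta)k$ and $(1+\delta)\ell$. By Chebyshev's inequality, $K\le k$ and $K'\ge\ell$ hold with probability $1-O(\delta)$. Compare with $K$ iterations and $K'$ sources. Monotonicity of $f$ and Lemma 2 give
$$
(1-O(\delta))\,\mathbb Ef\le\Phi\big((1-\delta)ak,\ (1-\delta)(1-a)k,\ (1+\delta)\ell\big).
$$
The function $\Phi$ is unchanged when all its arguments are multiplied by the same constant. Also $\Phi(\alpha,\beta,s\lambda)\le s\,\Phi(\alpha,\beta,\lambda)$ for $s\ge1$. By Lemma 3, the right side is at most $\frac{1+\delta}{1-\delta}\Psi(\rho)$. ∎

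### D. Proof of Theorem 2

Take $M$ equally likely suspects, each joined to all of $Q$ *relays*. Each relay is the first node of its own path of $L+1$ nodes. The last node of each path has an edge to one of $m$ hubs of size $N$, chosen independently and uniformly.

The rule cannot see these choices, so its output is independent of them. Condition on an output with $k_0$ suspects and $k_1$ path nodes, where $k_0+k_1\le k$.

Fix a horizon $t_0$. With probability tending to 1 as $M,Q\to\infty$, both of the following hold:

- the $\ell$ sources are distinct and unseeded;
- the first $t_0$ calls of the $k_0+\ell$ active suspects go to distinct relays whose paths contain no seed.

Condition on these calls and fix a hub. The rumor takes it if no seeded path leads to it and a source is among the first suspects to call a relay leading to it. This has probability at least
$$
\theta^{k_1}(1-\theta^\ell)\sum_{s=0}^{t_0-1}\theta^{(k_0+\ell)s}.
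$$
Put $u=\theta^{k_0+\ell}$. As $t_0\to\infty$, this expression tends to
$$
\frac{\theta^{k_1}(1-\theta^\ell)}{1-u}\ge\frac{\theta^{k+\ell}(1-\theta^\ell)}{u(1-u)}\ge4\theta^{k+\ell}(1-\theta^\ell).
$$
Choose $t_0$ large, then $M$ and $Q$ large, and then $N$ so large that almost all nodes are leaves. The claimed bound holds on average over the choices of hubs, and hence for some fixed choice.

For $\ell=1$, take $m=k+2$ and use $(1-1/m)^{m-1}\ge1/e$. For $\ell/k\to\rho$, take $m=\lceil k/H_0\rceil$ and use (6). ∎

### E. Proof of Theorem 3

Take $M$ equally likely suspects, $Q$ relays and $m=\lceil5k/2\rceil$ hubs of size $N$. Join every suspect to every relay, and every relay to every hub. Suppose that $S$ contains $p_0k$ suspects, $p_1k$ relays and $p_2k$ hubs, where $p_0+p_1+p_2\le1$.

Choose $M$, $Q$ and then $N$ large enough that the following change the share by only $o(1/k)$:

- the event that the source is seeded;
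- the event that, in the first nine steps, a suspect calls a seeded relay or two calls go to the same relay;
- the nodes that are not leaves, and the seeded leaves.

Outside these events, fix $s\le8$. By the end of step $s$, each seeded relay has made $s$ calls. The relays activated by any one active suspect have made $\binom s2$ calls in total. In step $s+1$, exactly $s$ of the rumor's relays make a call.

The relays have independent orders. So a given unseeded hub is uncalled through step $s$, and is called by the rumor in step $s+1$, with probability
$$
(1+o(1))\,\frac sm\exp\!\Big(-0.4\big[p_0\tbinom s2+p_1s\big]\Big),
$$
uniformly in $S$ as $k\to\infty$. These events are disjoint for different $s$. Hence $k\,\mathbb Ef\ge F-o(1)$, where
$$
F=0.4\,(1-0.4p_2)\sum_{s=1}^8s\exp\!\Big(-0.4\big[p_0\tbinom s2+p_1s\big]\Big).
$$

To bound $F$, put $w_s=s\exp\big(-0.296\binom s2-0.104s\big)$. To five decimals, the values are as follows.

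| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $w_s$ | .90123 | 1.20822 | .90358 | .44677 | .15404 | .03792 | .00675 | .00088 |

Their sum exceeds $3.659$. The $w$-weighted means of $s$ and of $\binom s2$ both lie between $2.423$ and $2.426$. Jensen's inequality with these weights gives
$$
F\ge0.4\cdot3.659\,(1-0.4p_2)\exp\big(0.4\,[2.423-2.426(1-p_2)]\big).
$$
Since $(1-0.4p_2)e^{0.97p_2}\ge1$ on $[0,1]$, we obtain $F\ge1.4636\,e^{-0.0012}>1.461$. ∎

### F. Tightness in Theorem 5

Fix $d\ge3$ and a large multiple $N$ of $d$. The main component has two nodes $s$ and $r$, each joined to the same $d$ relays. Every relay has one edge, which leads to a hub $h_1$ of size $N$. A second hub $h_2$ of size $N$ is reached from $r$ by an edge, and from $s$ by a path with $d+1$ interior nodes. Add $k-1$ separate hubs of size $(1+2/d)N$.

Place the agent of highest priority at $s$, and the other agents at the separate hubs, one at each. The first agent takes the whole main component except $r$, and it cannot improve. Another agent has the following options.

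- Moving to $s$ yields nothing.
- Moving to $r$ yields $h_1$ only if the first call of $s$ misses the relays. The utility is at most $(1+\frac1{d+1})N+O(d)$.
- Any other node of the main component reaches at most one hub, and yields at most $N+O(d)$.
- Moving within the separate hubs and their leaves yields no more than the present utility.

For large $N$, the profile is therefore a Nash equilibrium.

A rumor at $r$ reaches $h_2$ by step $d+1$, before $s$ can. It also takes $h_1$ whenever its first call goes to a relay, which has probability $d/(d+1)$. Letting $N\to\infty$ and then $d\to\infty$, its share tends to $2/(k+1)$. ∎

### G. Proof of Fact 2

Take $M$ equally likely suspects and $m$ disjoint gadgets. Let $j$ be a large perfect square. Each gadget contains:

- a hub of size $N$;
- one *holder* for each suspect;
- $j^{3/2}$ *decoys*;
- a complete binary out-tree of depth $j$, whose last-level nodes are called *terminals*.

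Each suspect has an edge to its holder in every gadget. Within a gadget, each holder has edges to the hub and to all decoys. Each decoy has an edge to the root of the tree. Each terminal has edges to all decoys.

Suppose that the source is unseeded, which has probability at least $1-k/M$. At least $m-k$ gadgets contain no seed. Fix one of them. At most $k+1$ of its holders ever become active. All of these are active by step $m$, and the source's holder carries the rumor.

We follow the process as long as no holder has called the hub. A decoy is active by step $m+1$, so the root becomes active at some step $t_0\le m+2$. Each internal tree node activates one child after one step and the other after two. Hence exactly $\binom ji$ terminals become active at step $t_0+j+i$.

Put $t_1=t_0+j+3$. Before step $t_1$, the decoys receive at most
$$(k+1)(m+j+4)+j+2$$
calls. For fixed $k,m$ and large $j$, at least half of them are therefore inactive at the start of every step up to $t_1$. So the probability that any holder calls the hub by step $t_1$ is at most
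$$2(k+1)(m+j+5)\,j^{-3/2}.$$

In step $t_1$, at least $\binom j2$ terminals independently call random inactive decoys. Some decoy remains inactive with probability at most
$$j^{3/2}\exp\!\Big(-\tbinom j2j^{-3/2}\Big).$$
Both bounds tend to zero as $j\to\infty$.

Outside these two events, the hub is the only inactive out-neighbor of every holder at step $t_1+1$. All active holders then call it together, and the rumor wins the tie. Choosing $M$ and $m$ large, then $j$, and then $N$, gives a share of at least $1-\varepsilon$. ∎

## References

[1] G. Tong, W. Wu, and D.-Z. Du, "Distributed rumor blocking with multiple positive cascades," arXiv:1711.07412, 2017.

[2] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," in *Proc. WWW*, 2011.

[3] X. He, G. Song, W. Chen, and Q. Jiang, "Influence blocking maximization in social networks under the competitive linear threshold model," in *Proc. SDM*, 2012.

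[4] G. Tong *et al.*, "An efficient randomized algorithm for rumor blocking in online social networks," arXiv:1701.02368, 2017.

[5] J. Tsai, T. H. Nguyen, and M. Tambe, "Security games for controlling contagion," in *Proc. AAAI*, 2012.

[6] A. Karmakar, "Competing for communities: Strategic seeding of rival contagions on block-structured random networks," arXiv:2612.49570, 2026.

[7] S. Bharathi, D. Kempe, and M. Salek, "Competitive influence maximization in social networks," in *Proc. WINE*, 2007.

[8] S. Goyal, H. Heidari, and M. Kearns, "Competitive contagion in networks," *Games and Economic Behavior*, 2019.

[9] A. Banik, J.-L. De Carufel, A. Maheshwari, and M. Smid, "Discrete Voronoi games and ε-nets, in two and three dimensions," *Computational Geometry*, 2016.

[10] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," *ACM Trans. Economics and Computation*, vol. 8, no. 4, 2020.

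[11] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[12] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang, "Six candidates suffice to win a voter majority," in *Proc. STOC*, 2025; arXiv:2411.03390.

[13] H. Song, T. Nguyen, and Y.-S. Lin, "A few good choices," in *Proc. SODA*, 2026.

[14] M. Charikar, P. Ramakrishnan, and K. Wang, "An exposition of five candidates suffice for a majority," arXiv:2606.14666, 2026.

[15] R. Cohen, S. Havlin, and D. ben-Avraham, "Efficient immunization strategies for computer networks and populations," *Physical Review Letters*, vol. 91, 2003.

[16] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[17] F. Chierichetti, S. Lattanzi, and A. Panconesi, "Almost tight bounds for rumour spreading with conductance," in *Proc. STOC*, 2010.
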